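# Direct Classification with Two Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown showed that a threshold on an unknown function can be learned from noisy measurements without estimating the function. We find the cost of requiring two bounded functions to both lie below their thresholds. Assume Gaussian or Poisson measurements, a margin $\gamma$, and a fixed nontrivial VC class that contains the correct classifier. Then the minimax sample size is $\exp\{(16G/\pi^3+o(1))\ln^2(1/\gamma)\}$, where $G$ is Catalan's constant. One threshold needs only $\gamma^{-2+o(1)}$ samples. For Hölder functions of exponent at most one and Gaussian noise, the best learner saves only a factor $\exp\Theta(\sqrt{\ln(1/\gamma)})$ over estimating the functions.

## 1 Introduction

We study classification by two conditions, neither of which is observed directly. An unknown property function $p=(p_1,p_2)$ maps features $\phi\in R^n$ into $B=[-1,1]^2$. Both thresholds are placed at zero. With $m(z)=\max(z_1,z_2)$, the desired classifier is

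$$C^*(\phi)=\begin{cases}+1&\text{if } m(p(\phi))<0\\-1&\text{otherwise.}\end{cases}\tag{1}$$

The data are $N$ i.i.d. pairs $X=\{(\phi_i,\mu_i)\}$, and the feature distribution is arbitrary. When $p(\phi)=z$, the measurement $\mu$ has a known law $P_z$ with two independent coordinates. We treat two models, in which coordinate $j$ is

$$\text{Normal}(z_j,\sigma^2)\qquad\text{or}\qquad\text{Poisson}(\lambda+\rho z_j).\tag{2}$$

The constants $\sigma>0$ and $0<\rho<\lambda$ are fixed.

The learner knows a class $\mathcal C$ of classifiers with finite VC dimension $d$ and the usual measurability properties. We make three assumptions.

- The class is *representative*: some member equals $C^*$ almost surely.
- The class is *nontrivial*: on some cube, one member is identically $+1$ and another is identically $-1$.
- The problem has *margin* $\gamma\in(0,1)$: almost surely $|m(p(\phi))|\ge\gamma$.

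Let $\mathcal E(N,\gamma)$ be the minimax value of $P\{C_X(\phi)\ne C^*(\phi)\}$ over such problems. The learner may be randomized, and its output $C_X$ need not lie in $\mathcal C$. Throughout, limits are taken as $\gamma\to0$, and

$$L=\ln\frac1\gamma,\qquad G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad \kappa=\frac{8G}{\pi^3}=0.2363\ldots$$

Brown [1] introduced the one-threshold problem in order to learn the network states that meet a packet loss guarantee. He converts each measurement into a label and a weight, and minimizes the weighted error. His method applies to properties estimated by a ratio of sums. Problem (1) arises when the network has two guarantees to meet. It is a threshold on the larger of two such properties, and we ask whether any method remains efficient there.

The closest earlier results concern polynomials with the signs of a quadrant. Minsky and Papert [2] showed that their degree must grow as the margin shrinks. Beigel, Reingold and Spielman [3] obtained degree $O(L)$ from Newman's rational approximation [4], and Sherstov [5] proved this order optimal. Bun and Juvekar [6] recently gave a robust form of the degree lower bound, with coefficient estimates of size $2^{O(D^2)}$ at degree $D$. Sample size depends on the *smallest value* of such a polynomial relative to its coefficients, and these results do not give its exponent. On the statistical side, we use moment matching and unbiased polynomial estimators as in [7, 8]. Yang [9] showed that classification can be as hard as regression when only a function class is known. Our lower bounds hold even when $C^*$ is one of two known classifiers.

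This paper shows that the critical sample size is $e^{(2\kappa+o(1))L^2}$. No learner does better, and Brown's objective attains it with new weights. In the Gaussian model we also show that, for Hölder functions, direct classification has the same polynomial sample size exponent as regression.

The proofs borrow from the theory of plane curves and dimers. We use an inequality of Passare and Rullgård [10], the local entropy of domino tilings [12], and the coefficient signs of dimer polynomials [13]. To our knowledge, their connection with this extremal problem and the resulting sample sizes are new.

## 2 Weights at a Single Feature

This section asks how much one measurement can say about its class. Define

$$S_+=\{z\in B:m(z)\le-\gamma\},\qquad S_-=\{z\in B:m(z)\ge\gamma\}.$$

A function on $B$ has *signal* $\delta$ if it is at least $\delta$ on $S_+$ and at most $-\delta$ on $S_-$.

We begin with real polynomials $F(x,y)$. Let $\|F\|$ be the sum of the absolute values of the coefficients. By degree we mean the larger of the degrees in $x$ and in $y$.

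**Theorem 1** *(a) If $F$ has degree at most $D$, $\|F\|\le1$, and signal $\delta>0$, then $\delta\le4^De^{-\kappa L^2}$.*

*(b) For every $\epsilon>0$ and all small $\gamma$, there is an $F$ of degree $O_\epsilon(L)$ with $\|F\|\le1$ and signal $e^{-(\kappa+\epsilon)L^2}$.*

The proof is in Appendix A. In outline, the signs of a quadrant force an averaged version of $\ln|F|$ to have Hessian determinant at least $\pi^{-2}$ in logarithmic coordinates. Conversely, a theta function identity produces these signs once the determinant exceeds $\pi^{-2}$. The constant $\kappa$ is the depth of the convex function on $[-1,1]^2$ that has this determinant and vanishes on the boundary.

Any assignment of weights and labels to single measurements is described by one function $g$:

$$w_i=|g(\mu_i)|,\qquad o_i=\operatorname{sign}g(\mu_i).\tag{3}$$

Let $\delta(\gamma)$ be the supremum of the signal of $z\mapsto E_zg$ over all $g$ with $E_zg^2\le1$ on $B$.

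An adversary can instead draw $z$ from a prior $\pi_+$ on $S_+$ or a prior $\pi_-$ on $S_-$. Let $f_\pm$ be the resulting densities of $\mu$. Let $H(\gamma)^2$ be the infimum of $\int(\sqrt{f_+}-\sqrt{f_-})^2$ over such priors. The Cauchy–Schwarz inequality applied to $\int g(f_+-f_-)$ gives

$$\delta(\gamma)\le H(\gamma).\tag{4}$$

**Theorem 2** *In either model (2), both $\delta(\gamma)$ and $H(\gamma)$ equal $e^{-(\kappa+o(1))L^2}$.*

Thus the leading exponent does not depend on the noise level or on the choice between the two models. This theorem and the two that follow are proved in Appendix B.

## 3 Sample Size over All Features

We now pass from one measurement to a data set. Brown's learner chooses $C\in\mathcal C$ to minimize

$$\sum_i w_i\,|C(\phi_i)-o_i|,\tag{5}$$

or equivalently to maximize $\sum_iw_io_iC(\phi_i)$. It needs about $\delta(\gamma)^{-2}$ samples. Other learners could combine measurements from nearby features, but the next theorem shows that this does not improve the leading exponent.

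**Theorem 3** *Fix either model (2), a nontrivial class of finite VC dimension, and $\epsilon>0$. Then*

$$\mathcal E(N,\gamma)\to\begin{cases}1/2&\text{if }\ln N\le(2\kappa-\epsilon)L^2\\0&\text{if }\ln N\ge(2\kappa+\epsilon)L^2.\end{cases}$$

*The second limit is attained by minimizing (5) with weights of the form (3).*

Equivalently, the smallest margin that $N$ samples can resolve is

$$\gamma=\exp\left\{-(1+o(1))\sqrt{\frac{\pi^3\ln N}{16G}}\right\}.$$

The lower bound uses property functions that vary quickly. Suppose instead that the features lie in $[0,1]^n$ and that, for a fixed $0<\beta\le1$,

$$|p(\phi)-p(\phi')|_\infty\le|\phi-\phi'|_\infty^\beta.\tag{6}$$

A histogram estimate of $p$ then reaches any fixed classification error with $O(\gamma^{-2-n/\beta})$ samples, without using $\mathcal C$. For one threshold, direct classification removes the factor $\gamma^{-n/\beta}$. For two thresholds it removes very little of it.

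**Theorem 4** *Fix the Gaussian model and a class of finite VC dimension that is nontrivial on $[0,1]^n$. Let $N_\beta(\gamma)$ be the least sample size giving minimax error at most $1/4$ over problems that also satisfy (6). Put $\ell=\sqrt{nL/(2\kappa\beta)}$. Then*

$$\gamma^{-2-n/\beta}\,e^{-(2+n/\beta+o(1))\ell}\ \le\ N_\beta(\gamma)\ \le\ \gamma^{-2-n/\beta}\,e^{-(2-o(1))\ell}.$$

The saving over regression exceeds every power of $L$, but is smaller than every positive power of $1/\gamma$.

## 4 Application

We illustrate the results with the loss-rate example of [1]. A monitoring period has $T=10^5$ packets, and the guaranteed loss rate is $\tau=10^{-6}$. We use the Poisson model for the rare losses in place of the binomial one. Suppose traffic class $j$ has loss rate $\tau(1+p_j(\phi)/2)$ in network state $\phi$. The counts then follow (2) with $\lambda=0.1$ and $\rho=0.05$.

With one traffic class and $s$ observed losses, Brown's signed weight is $T\tau-s$. Its signal is proportional to $\gamma$, so the argument of Lemma 3 below gives any fixed error with $O(\gamma^{-2}L)$ periods. With two traffic classes, Theorem 3 requires

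$$(1/\gamma)^{(0.4726\ldots+o(1))\ln(1/\gamma)}$$

periods. This is so even if the acceptable states are known to form a half-line in one feature.

One might try to learn each guarantee separately and intersect the results, in the spirit of the reduction to thresholds in [1]. This works if each set $\{p_j<0\}$ is itself representable and has a margin. However, a simple intersection can have complicated components. In the lower bound, every bad state violates a guarantee, but which guarantee it violates changes irregularly from state to state.

The difficulty also disappears if the network can be held in one state, since $O(\gamma^{-2})$ periods then determine the label of that state. The superpolynomial cost comes from having only one measurement at each feature.

## 5 Conclusion

Under a margin condition and the models (2), weighted classification extends to two thresholds and is optimal to first order in $\ln N$. The sample size is superpolynomial, with exact constant $16G/\pi^3$. Under the Hölder condition and Gaussian noise, a simple classifier does not improve the polynomial exponent of regression. We have not closed the gap between the two constants in Theorem 4, nor found the constant for three or more thresholds.

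## A Appendix: Polynomials with the Signs of a Quadrant

This appendix proves Theorem 1. Both parts use the following function. Up to sign and changes of scale and axes, it is the domino entropy of [12], whose Monge–Ampère equation appears in [13]. We verify the needed properties directly.

**Lemma 1** *There is a continuous convex $u\le0$ on $[-1,1]^2$ that vanishes on the boundary and has $u(0)=-\kappa$. In the interior it is smooth, $\det\nabla^2u=\pi^{-2}$, and $\partial_ju(s)\ge0$ when $s_j\ge0$.*

*Proof.* On $[-\pi/2,\pi/2]^2$ define

$$U(a,b)=-\int_a^{\pi/2}\operatorname{arsinh}(\tan t\cos b)\,dt.$$

It is continuous by dominated convergence. It vanishes on all four sides, using the oddness of the integrand at $a=-\pi/2$. In the interior, put $W=(1-\sin^2a\sin^2b)^{1/2}$. Differentiation gives

$$U_a=\operatorname{arsinh}(\tan a\cos b),\qquad U_b=\operatorname{arsinh}(\tan b\cos a),$$

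$$\nabla^2U=\frac1W\begin{pmatrix}\cos b/\cos a&-\sin a\sin b\\-\sin a\sin b&\cos a/\cos b\end{pmatrix}.$$

This matrix is positive definite with determinant one. The substitution $\tan t=\sinh x$ gives $U(0,0)=-\int_0^\infty x/\cosh x\,dx=-2G$. Take $u(s)=4\pi^{-3}U(\pi s/2)$. ∎

### A.1 The bound on the signal

For a nonzero polynomial $F$, the *Ronkin function* $R(s)$ is the average of $\ln|F|$ over the complex torus $|x|=e^{s_1}$, $|y|=e^{s_2}$. It is finite and convex. By Jensen's formula it is nondecreasing in each variable. The *amoeba* of $F$ is the set of $s$ whose torus contains a zero of $F$.

The *Monge–Ampère measure* of a convex function assigns to a set the area of its image under the subdifferential. For smooth functions its density is the Hessian determinant. We use three published facts.

1. On the amoeba, the Monge–Ampère measure of $R$ is at least $\pi^{-2}$ times Lebesgue measure ([10]; see also [11, Corollary 2]).
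2. Let $u,v$ be continuous and convex on the closure of a bounded convex domain. If $v\le u$ on the boundary and the Monge–Ampère measure of $v$ dominates that of $u$, then $v\le u$ everywhere [14].
3. If $F$ has degree at most $D$, then $\|F\|\le4^De^{R(0)}$ [15].

Let $F$ be as in part (a). We first show that its amoeba contains $[-L,0]^2$.

Suppose $F$ has no zero on a torus with radii $r_1,r_2\in[\gamma,1]$. By the argument principle, the number $\nu$ of zeros of $F(\cdot,y)$ in $|x|<r_1$ is constant on the circle $|y|=r_2$. For $y=\pm r_2$ this polynomial is real, so its nonreal zeros come in conjugate pairs. Hence $F(r_1,y)F(-r_1,y)$ has sign $(-1)^\nu$ for both values of $y$. The product of the four numbers $F(\pm r_1,\pm r_2)$ is therefore positive. But one of them is positive and three are negative, a contradiction.

Now define, on $[-1,1]^2$,

$$v(s)=L^{-2}R\big(L(|s_1|-1),\,L(|s_2|-1)\big).$$

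Since $R$ is convex and nondecreasing, $v$ is convex. Also $v\le L^{-2}R(0)\le0$, because $\|F\|\le1$. By fact 1, the Monge–Ampère measure of $v$ dominates $\pi^{-2}$ times Lebesgue measure on each open quarter of the square. The axes have zero area, so this holds on the whole open square.

Fact 2 and Lemma 1 give $v(0)\le-\kappa$, that is, $R(-L,-L)\le-\kappa L^2$. Fact 3, applied to $F(\gamma x,\gamma y)$, now yields

$$\delta\le|F(\gamma,\gamma)|\le4^De^{R(-L,-L)}\le4^De^{-\kappa L^2}.$$

This proves part (a). ∎

### A.2 The construction

For a positive definite $2\times2$ matrix $Q$ and $a\in R^2$, let

$$\Theta_Q(a)=\sum_{k\in Z^2}(-1)^{k_1k_2}e^{-(k-a)^TQ(k-a)/2}.$$

The next lemma is an instance of the classical positivity of Gaussian-smoothed Wigner distributions [16]. We include a proof.

**Lemma 2** *If $\det Q<\pi^2$, then $\Theta_Q(a)>0$ for all $a$.*

*Proof.* First suppose $\det Q=\pi^2$. Then $x^TQx=\pi[tx_1^2+(x_2+bx_1)^2/t]$ for some $t>0$ and real $b$. Put $c=a_2-b(k_1-a_1)$. Poisson summation gives

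$$\sum_{k_2}e^{i\pi k_1k_2-\pi(k_2-c)^2/(2t)}=\sqrt{2t}\sum_je^{i\pi(k_1-2j)c-\pi t(k_1-2j)^2/2}.$$

Substitute this in $\Theta_Q$ and write $k_1=j+j'$. The double sum over $j,j'$ factors:

$$\Theta_Q(a)=\sqrt{2t}\,\Big|\sum_je^{-\pi t(j-a_1/2)^2+i\pi[(a_2+ba_1)j-bj^2]}\Big|^2.$$

This is nonnegative. It is not identically zero, since the inner sum is a nonzero Fourier series in $a_2$.

If $\det Q<\pi^2$, write $Q=\theta Q_0$ with $0<\theta<1$ and $\det Q_0=\pi^2$. Then $\Theta_Q$ is a positive multiple of the convolution of $\Theta_{Q_0}$ with the Gaussian density of covariance $(\theta^{-1}-1)Q_0^{-1}$. It is therefore strictly positive. ∎

Fix $\epsilon>0$. Constants below depend only on $\epsilon$.

*Step 1: the coefficients.* Put

$$V(s)=(1+\epsilon)^3u\big(s/(1+\epsilon)\big),\qquad\psi(\xi)=\max_{|s|_\infty\le1+\epsilon/2}\{\xi\cdot s-V(s)\}.$$

The compact set $\nabla V([0,1]^2)$ lies in $[0,K]^2$ for some $K$. The convex function $\psi$ is smooth near this set. For $s\in[0,1]^2$ and $\xi_s=\nabla V(s)$, Legendre duality gives

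$$\nabla\psi(\xi_s)=s,\qquad\psi(\xi_s)=s\cdot\xi_s-V(s),\qquad Q_s:=\nabla^2\psi(\xi_s)=(\nabla^2V(s))^{-1}.$$

In particular, $\det Q_s=\pi^2/(1+\epsilon)^2$.

Let $q=2\lceil\sqrt L\rceil$ and $I=Z^2\cap[-q,KL+q]^2$. Define

$$F_\gamma(x,y)=-(xy)^q\sum_{k\in I}(-1)^{k_1k_2}e^{-L^2\psi(k/L)}(x/\gamma)^{k_1}(y/\gamma)^{k_2}.\tag{7}$$

This is a polynomial of degree $O(L)$. Let $Z_\gamma$ be the polynomial obtained by replacing each coefficient by its absolute value.

*Step 2: signs away from the axes.* Write $|x|=\gamma e^{Ls_1}$ and $|y|=\gamma e^{Ls_2}$ with $s\in[0,1]^2$, and put $a=L\xi_s$. The $k$th term of the sum in (7) has modulus $e^{L^2V(s)}e^{-E_k}$, where

$$E_k=L^2\big[\psi(k/L)-\psi(\xi_s)-s\cdot(k/L-\xi_s)\big].$$

For bounded $|k-a|$, Taylor's formula gives $E_k=\frac12(k-a)^TQ_s(k-a)+O(1/L)$, uniformly in $s$.

We also have $E_k\ge c_0|k-a|^2$ throughout $I$, for some $c_0>0$. Indeed, the bracket has a quadratic lower bound on a ball of fixed radius about $\xi_s$. By convexity it grows at least linearly outside that ball, and $k/L$ stays bounded on $I$.

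The set $I$ contains all lattice points within distance $q$ of $a$. It follows that, uniformly in $s$,

$$\sum_{k\in Z^2}\Big|1_{k\in I}\,e^{-E_k}-e^{-(k-a)^TQ_s(k-a)/2}\Big|\to0.\tag{8}$$

Let the signs of $x$ and $y$ be $(-1)^{e_1}$ and $(-1)^{e_2}$, with $e_j\in\{0,1\}$. The $k$th term of the sum in (7) has sign

$$(-1)^{e_1e_2}(-1)^{(k_1+e_2)(k_2+e_1)}.$$

Since $q$ is even, (8) gives

$$F_\gamma(x,y)=\chi\,|xy|^qe^{L^2V(s)}\big[\Theta_{Q_s}(a+(e_2,e_1))+o(1)\big],$$

where $\chi=-(-1)^{e_1e_2}$. This is $+1$ on the negative quadrant and $-1$ on the other three.

The theta function is continuous in $(Q,a)$ and $2Z^2$-periodic in $a$, and $Q_s$ ranges over a compact set. By Lemma 2, the bracket is bounded below by a positive constant. By (8), $\sum_Ie^{-E_k}$ lies between two positive constants. So there is $c\in(0,1]$ such that, for all small $\gamma$,

$$\chi F_\gamma(x,y)\ge c\,Z_\gamma(|x|,|y|)\quad\text{whenever }\gamma\le|x|,|y|\le1.\tag{9}$$

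Taking $s=(1,1)$ and $s=(0,0)$ also gives

$$\|F_\gamma\|=Z_\gamma(1,1)=O(1),\qquad Z_\gamma(\gamma,\gamma)=e^{-((1+\epsilon)^3\kappa+o(1))L^2}.\tag{10}$$

*Step 3: points near an axis.* The set $S_-$ includes points with one coordinate near zero, where (9) says nothing. We cover them by averaging. Put $\eta=c\gamma/16$, and let $\zeta,\zeta'$ be independent and uniform on $[-\gamma/4,\gamma/4]$. Define

$$F(x,y)=E\,F_\eta(x',y'),\qquad x'=x/2+\zeta,\quad y'=y/2+\zeta'.$$

The norm is submultiplicative, so $\|F\|\le\|F_\eta\|$.

On $S_+$ we have $x',y'\le-\eta$, and (9) gives $F\ge cZ_\eta(\eta,\eta)$.

Now suppose $x\ge\gamma$, so that $x'\ge\eta$. The event $|y'|<\eta$ has probability at most $c/4$, and on it $|F_\eta(x',y')|\le Z_\eta(x',\eta)$. Off this event, (9) gives $F_\eta(x',y')\le-cZ_\eta(x',\eta)$. Therefore

$$F(x,y)\le-\big[c(1-c/4)-c/4\big]\,E\,Z_\eta(x',\eta)\le-\tfrac c2Z_\eta(\eta,\eta).$$

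The case $y\ge\gamma$ is the same. Finally, $\ln(1/\eta)=L+O(1)$. Dividing $F$ by $\|F_\eta\|$ and using (10) proves part (b), since $\epsilon$ was arbitrary. ∎

## B Appendix: Bounds on Learning

### B.1 Proof of Theorem 2

By (4), it suffices to bound $\delta(\gamma)$ from below and $H(\gamma)$ from above.

*Weights.* For one coordinate $\mu$ with parameter $z$, define $Y_k(\mu)$ by

$$\sum_k\frac{t^k}{k!}Y_k(\mu)=e^{t\mu-\sigma^2t^2/2}\qquad\text{or}\qquad(1+t/\rho)^\mu e^{-\lambda t/\rho},$$

according to the model. These are scaled Hermite and Charlier polynomials.

The generating function has mean $e^{tz}$. The product of its values at $t$ and $t'$ has mean $e^{z(t+t')+vtt'}$, where $v=\sigma^2$ or $v=(\lambda+\rho z)/\rho^2$. Comparing coefficients gives

$$E_zY_k=z^k,\qquad E_zY_k^2=\sum_j\binom kj^2j!\,v^jz^{2(k-j)}\le(1+kv)^k.$$

Take $F=\sum_kF_kx^{k_1}y^{k_2}$ from Theorem 1(b), and let

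$$g(\mu)=\sum_kF_k\,Y_{k_1}(\mu^{(1)})\,Y_{k_2}(\mu^{(2)}),$$

where $\mu^{(1)},\mu^{(2)}$ are the two coordinates. Then $E_zg=F(z)$ and $E_zg^2\le e^{O(L\ln L)}$ on $B$. Normalizing $g$ and letting $\epsilon\to0$ gives $\delta(\gamma)\ge e^{-(\kappa+o(1))L^2}$.

*Priors.* Let $D=\lceil L^2/\sqrt{\ln L}\rceil$. Then $D=o(L^2)$ and $D\ln D/L^2\to\infty$. For a pair of priors, write $\Delta_k=\int z_1^{k_1}z_2^{k_2}\,d(\pi_+-\pi_-)$. The minimax theorem gives

$$\min_{\pi_\pm}\ \max_{k_1,k_2\le D}|\Delta_k|=\max_{\|F\|\le1,\ \deg F\le D}\Big(\min_{S_+}F-\max_{S_-}F\Big).$$

Suppose the right side is $2\delta>0$. Subtracting a constant from the maximizer gives a polynomial with norm at most $2$ and signal $\delta$. By Theorem 1(a), there are therefore priors with

$$|\Delta_k|\le4^{D+1}e^{-\kappa L^2}\qquad(k_1,k_2\le D).$$

All other $k$ satisfy $|\Delta_k|\le2$.

Let $\Lambda_z=dP_z/dP_0$ and $f_\pm=\int\Lambda_z\,d\pi_\pm$. In both models $E_0\Lambda_z\Lambda_{z'}=e^{\omega z\cdot z'}$, with $\omega=\sigma^{-2}$ or $\omega=\rho^2/\lambda$. Hence

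$$E_0(f_+-f_-)^2=\sum_k\frac{\omega^{k_1+k_2}}{k_1!\,k_2!}\Delta_k^2\le e^{-2\kappa L^2+O(D)}+e^{-\Omega(D\ln D)}.$$

On the event $|\mu|_\infty\le D$ we have $\Lambda_z\ge e^{-O(D)}$, uniformly in $z\in B$. There,

$$(\sqrt{f_+}-\sqrt{f_-})^2\le e^{O(D)}(f_+-f_-)^2.$$

The complementary event has $P_z$-probability $e^{-\Omega(D\ln D)}$, uniformly in $z$. On it we use $(\sqrt{f_+}-\sqrt{f_-})^2\le f_++f_-$. Adding the two parts gives $H(\gamma)^2\le e^{-(2\kappa-o(1))L^2}$. ∎

### B.2 Proof of Theorem 3

We use a standard bound for weighted error minimization. It is stated for groups of samples so that it also serves Theorem 4.

**Lemma 3** *Condition on information that includes all $N\ge2$ features. Suppose it determines $J$ disjoint groups of $b$ samples each, with $C^*$ equal to a constant $c_j$ on group $j$. Let $g_1,\dots,g_J$ be conditionally independent, with conditional moments $Eg_j^2\le1$ and $c_jEg_j\ge\delta>0$. Give each sample in group $j$ the signed weight $w_io_i=g_j$, and give all other samples weight zero. Then a minimizer of (5) has expected error at most*

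$$1-\frac{Jb}{N}+O\left(\frac1\delta\sqrt{\frac{d\ln N}{J}}\right).$$

*If the hypotheses fail on an event determined by the conditioning, its probability is added to the bound.*

*Proof.* Let $\bar C_j$ be the average of a classifier $C$ over group $j$. Let $e_j$ be the fraction of that group misclassified by $C_X$. Since the class is representative, $\sum_jg_j(\bar C_{X,j}-c_j)\ge0$. Thus

$$2\delta\sum_je_j\le\sum_j(Eg_j)(c_j-\bar C_{X,j})\le2\max_{C\in\mathcal C}\Big|\sum_j(g_j-Eg_j)\bar C_j\Big|.$$

By Sauer's lemma, the maximum is over at most $(N+1)^d$ vectors in $[-1,1]^J$. Symmetrization and the maximal inequality for Rademacher sums bound its conditional mean by $2\sqrt{2J\ln(2(N+1)^d)}$.

The fraction of all $N$ features that are misclassified is at most $1-Jb/N+J^{-1}\sum_je_j$. By the VC inequality [17], the true error exceeds this fraction by $O(\sqrt{d\ln N/N})$ in expectation. ∎

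For the upper bound in Theorem 3, apply Lemma 3 with $b=1$, $J=N$, and the weights of Theorem 2. The error is $O(e^{(\kappa+o(1))L^2}\sqrt{d\ln N/N})$, which tends to zero.

For the lower bound, take the cube on which two members of $\mathcal C$ equal $+1$ and $-1$. Let the features be uniform on $M$ equal, disjoint, closed subcubes of it. Choose a fair random sign. Let $p$ be constant on each subcube, with values drawn independently from the prior $\pi_\pm$ of that sign. Every realization has margin $\gamma$, and its $C^*$ equals the chosen sign on the support. So $\mathcal C$ is representative.

With probability at least $1-N^2/M$, no subcube receives two samples. Given such features, the measurements are i.i.d. with density $f_+$ or $f_-$. Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. The two laws of $X$ are therefore within total variation

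$$t=N^2/M+\sqrt N\,e^{-(\kappa-o(1))L^2}.$$

The errors of any classifier under the two signs sum to one. Every learner thus has average error at least $(1-t)/2$. Let $M\to\infty$ and then $\gamma\to0$. Guessing attains error $1/2$, so the limit is exactly $1/2$. ∎

### B.3 Proof of Theorem 4

Fix $\epsilon\in(0,1)$. Note that $e^{2\kappa\ell^2}=\gamma^{-n/\beta}$ and $\ln L=o(\ell)$.

*Lower bound.* Put $r=\gamma e^{(1+\epsilon)\ell}$ and $h=(2r)^{1/\beta}$. Repeat the preceding construction with $M\asymp h^{-n}$ subcubes of side $h$, at mutual sup-norm distance at least $h$. On subcube $j$ let $p=rz_j$, where the $z_j$ are drawn from the priors for margin $\gamma/r$.

This function has margin $\gamma$ and satisfies (6) on the subcubes. Extend each coordinate to $[0,1]^n$ with the same Hölder constant, and truncate it to $[-1,1]$.

Take $N=\lfloor Mr^{-2}/2\rfloor$. By a Chernoff bound, with probability tending to one every subcube receives $N_j\le r^{-2}$ samples. Given the features, a sufficient statistic for $z_j$ is the sample mean in subcube $j$ divided by $r$. It is Gaussian with mean $z_j$ and coordinate variance $\sigma^2/(r^2N_j)\ge\sigma^2$. So it can be simulated from one draw of $P_{z_j}$.

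By Theorem 2, the squared Hellinger distance between the two conditional laws of the data is at most

$$M\,e^{-(2\kappa-o(1))(1+\epsilon)^2\ell^2}.$$

This tends to zero, because $M=O(e^{2\kappa\ell^2})$. The minimax error therefore tends to $1/2$ at sample size

$$N\asymp r^{-2-n/\beta}=\gamma^{-2-n/\beta}e^{-(2+n/\beta)(1+\epsilon)\ell}.$$

*Upper bound.* Divide $[0,1]^n$ into $M\asymp\gamma^{-n/\beta}$ cells on each of which $p$ varies by at most $\gamma/2$. Set

$$b=\lceil\gamma^{-2}e^{-2(1-\epsilon)\ell}\rceil,\qquad J=\lceil ML\rceil,\qquad N=b(J+M).$$

Whatever the features are, we can form $J$ disjoint groups of $b$ samples, each within one cell. By the margin condition, $C^*$ is almost surely constant on each group. The average $\bar p$ of $p$ over a group has the same class, with margin $\gamma/2$.

We convert each group into one measurement of the form (2). Multiply its sample mean by $\sqrt b/\sigma$ to get a Gaussian vector $Y$ with identity covariance. Draw an independent standard Gaussian vector $W$, and put

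$$\xi=(Y+W)/\sqrt2,\qquad\xi'=(Y-W)/\sqrt2.$$

Given the features, these are independent, with identity covariance and common mean $z=\bar p\sqrt b/(\sqrt2\sigma)$. This mean has margin $\gamma'\asymp e^{-(1-\epsilon)\ell}$, but it may be far outside $B$.

For each coordinate $i$ with $|\xi_i|>L$, replace $\xi'_i$ by a fresh $\text{Normal}(\operatorname{sign}\xi_i,1)$ variable. Except with probability $4Je^{-L^2/2}=o(1)$, every group has $|\xi-z|_\infty\le L$. On that event, each replaced mean keeps its sign, and each unreplaced mean is at most $2L$ in absolute value.

Divide the resulting vector by $2L$, and add independent noise to restore unit variance. Conditionally on the features and all the $\xi$, we now have $J$ independent Gaussian measurements. Their means lie in $B$, have the correct classes, and have margin

$$\gamma'/(2L)=e^{-(1-\epsilon+o(1))\ell}.$$

Theorem 2 with $\sigma=1$ supplies weights whose signal satisfies $\delta^{-2}\le M^{(1-\epsilon)^2+o(1)}$. The fraction of unused samples is at most $1/L$. By Lemma 3, the error tends to zero at sample size

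$$N=\gamma^{-2-n/\beta}e^{-(2-2\epsilon+o(1))\ell}.$$

Letting $\epsilon\to0$ in both bounds completes the proof. ∎
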